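\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{mthd}{Method}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmp}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Convergence Proof for a Projected Type Iteration Method
for the Linear Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kumar, Deepmala and Das proved that their projected type iteration
for the linear complementarity problem converges for an $H$-compatible
splitting of an $H_+$-matrix, provided that one of two additional conditions
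holds. We give a short proof by a single contraction estimate. It needs no
spectral radius, no case distinction and no prior existence theorem for the
complementarity problem. It also shows that the additional conditions can be
deleted.
\end{abstract}

\section{Introduction}

Quadratic programs, bimatrix games and discretized free boundary problems all
lead to linear complementarity problems \cite{CPS}. Given
$\A\in\R^{n\times n}$ and $\sigma\in\R^n$, the problem LCP$(\sigma,\A)$ asks
for $\lambda\in\R^n$ with
\begin{equation}\label{lcp}
\lambda\ge0,\qquad \A\lambda+\sigma\ge0,\qquad \lambda^T(\A\lambda+\sigma)=0.
\end{equation}
It can be treated by pivoting \cite{LH} or by iteration. The iterative schemes
include projected methods \cite{Ahn} and modulus-based splitting methods
\cite{Bai,WL}; see \cite{review} for a survey.

Kumar, Deepmala and Das \cite{KDD} proposed the iteration recalled below as
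Method~\ref{method}, which has the form of the iteration of Wu and Li \cite{WL}
with a shifted splitting. Write $\A=D-B$, where $D$ is the diagonal part of
$\A$. Their main theorem \cite[Theorem~4.2]{KDD} assumes that $\A$ is an
$H_+$-matrix, that $\A=\M-\N$ and $\A=(\M+I+D)-(\N+I+D)$ are $H$-compatible
splittings, and that one of the following holds:
\begin{itemize}
\item[(a)] all $a_{ii}\ge1$, and $\cmp{\A}+2I-D-|B|$ is an $M$-matrix;
\item[(b)] all $a_{ii}<1$.
\end{itemize}
The conclusion is convergence to the solution of \eqref{lcp} from every initial
vector. With $P=\M+2I+D$, their proof bounds the error by means of
\begin{equation}\label{T}
T=|P^{-1}|\,\bigl(|\N+I+D|+|\A-I|\bigr).
\end{equation}
It then shows $\rho(T)<1$ separately in cases (a) and (b), using a comparison
theorem for $M$-matrices, the inequality $|P^{-1}|\le\cmp{P}^{-1}$ and a
spectral radius bound for nonnegative matrices. The existence of a solution has
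to be supplied by the theory of $P$-matrices. Sengar, Kumar and Deepmala
\cite[Theorem~4.4 and Corollary~4.2]{SKD1} recently gave a compact version of
this argument for a related modulus-based iteration. It uses similar tools and
again has two cases.

In this article we write one step of the method as a maximum of two affine
maps, and we measure an error $e$ by the size of $Pe$. The matrix $|\A-I|$,
which causes the two cases, then never appears, and (a) and (b) are not needed.
The only theorem we quote in the proof is Banach's fixed point theorem, which
also provides the solution of \eqref{lcp}. The minimum formulation of
\eqref{lcp} and the diagonal dominance bound of Varah and Varga
\cite{Varah,Varga}, both reproved below, are classical. So is the use of
weighted maximum norms for splittings; see \cite{FS} and, for projected SOR,
\cite[Section~5]{SKD2}. Our contribution is the choice of norm together with
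the convex combination \eqref{convex}.

Section~2 fixes notation, and Section~3 rewrites the iteration. Section~4
contains the convergence proof. Section~5 applies it to the test matrices of
\cite{KDD}, and Section~6 concludes.

\section{Preliminaries}

Inequalities, absolute values, maxima and minima of vectors and matrices are
taken entrywise. We write $x_+=\max\{0,x\}$ and $\one=(1,\dots,1)^T$. For $v>0$
put $\|x\|_v=\max_i|x_i|/v_i$, so that $\|x\|_v\le t$ means $|x|\le tv$.

\begin{defn}[see \cite{FS}]
The comparison matrix $\cmp{\A}$ has diagonal entries $|a_{ii}|$ and
off-diagonal entries $-|a_{ij}|$. An $M$-matrix is a nonsingular matrix with
nonpositive off-diagonal entries and nonnegative inverse. We call $\A$ an
$H_+$-matrix if its diagonal is positive and $\cmp{\A}$ is an $M$-matrix. A
splitting $\A=\M-\N$ is $H$-compatible if $\cmp{\A}=\cmp{\M}-|\N|$.
\end{defn}

For every $M$-matrix $K$ there is $v>0$ with $Kv>0$, namely $v=K^{-1}\one$.

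\begin{lem}[\cite{Varah,Varga}]\label{dominance}
Let $P\in\R^{n\times n}$ and $v>0$, and suppose that $w=\cmp{P}v>0$. Then
$\|x\|_v\le\|Px\|_w$ for all $x$. In particular, $P$ is nonsingular.
\end{lem}

\begin{proof}
Let $t=\|x\|_v$ and choose $i$ with $|x_i|=tv_i$. Then
$|(Px)_i|\ge|p_{ii}|tv_i-\sum_{j\ne i}|p_{ij}|tv_j=tw_i$.
\end{proof}

\section{Main results}

Fix a splitting $\A=\M-\N$. Throughout, $\A=D-B$ as above,
\[
P=(p_{ij})=\M+2I+D,
\]
and $C$ denotes the off-diagonal part of $P$, which is also that of $\M$. For
nonsingular $P$, the iteration map of \cite{KDD} is
\[
F(x)=P^{-1}\bigl[(\N+I+D)x+|(\A-I)x+\sigma|-\sigma\bigr].
\]

\begin{thm}\label{form}
Let $P$ be nonsingular. For all $x\in\R^n$,
\begin{equation}\label{max}
\begin{split}
PF(x)&=Px-2\min\{x,\ \A x+\sigma\}\\
&=\max\{(P-2I)x,\ (P-2\A)x-2\sigma\}.
\end{split}
\end{equation}
The fixed points of $F$ are exactly the solutions of LCP$(\sigma,\A)$.
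\end{thm}

\begin{proof}
For \eqref{max}, apply $|a-b|=a+b-2\min\{a,b\}$ to $a=\A x+\sigma$ and $b=x$.
Thus $F(x)=x$ if and only if $\min\{x,\A x+\sigma\}=0$, which is \eqref{lcp}
read entry by entry.
\end{proof}

\begin{mthd}[{\cite[Method~3.1]{KDD}}]\label{method}
Choose $\lambda^{(0)}\in\R^n$ and compute
$\lambda^{(\eta+1)}=F(\lambda^{(\eta)})$ for $\eta=0,1,2,\dots$.
\end{mthd}

In \cite{KDD} the iterate $\lambda^{(\eta)}$ is also written $\zeta_+^{(\eta)}$,
and $\lambda^{(0)}$ is the positive part of an arbitrary vector. Let $L$ and
$U$ be the strictly lower and strictly upper triangular parts of $B$. The
choice $\M=\alpha^{-1}D-L$ gives the method called NPSOR there, and $\alpha=1$
gives NPGS.

\section{Convergence analysis}

We first give a sufficient condition for $F$ to be a contraction.

\begin{thm}\label{contraction}
Suppose that $p_{ii}\ge2$ for all $i$, and that some $v>0$ satisfies
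\begin{equation}\label{hyp}
|C|v<\cmp{P}v,\qquad |P-2\A|v<\cmp{P}v.
\end{equation}
Then $P$ is nonsingular, LCP$(\sigma,\A)$ has a unique solution $\lambda^*$,
and Method~\ref{method} converges to $\lambda^*$ from every initial vector.
\end{thm}

\begin{proof}
Put $w=\cmp{P}v>0$ and choose $\theta\in[0,1)$ so that both left sides in
\eqref{hyp} are at most $\theta w$. By Lemma~\ref{dominance}, $P$ is
nonsingular. Given $x,y\in\R^n$, let $e=x-y$ and $t=\|Pe\|_w$. The same lemma
gives $|e|\le tv$, so
\[
|Ce|\le\theta tw,\qquad |(P-2\A)e|\le\theta tw.
\]
Since $p_{ii}e_i=(Pe)_i-(Ce)_i$, we have the convex combination
\begin{equation}\label{convex}
\bigl((P-2I)e\bigr)_i=\Bigl(1-\frac2{p_{ii}}\Bigr)(Pe)_i+\frac2{p_{ii}}(Ce)_i.
\end{equation}
Hence $|(P-2I)e|\le\kappa tw$, where
$\kappa=1-2(1-\theta)/\max_ip_{ii}\in[\theta,1)$. A maximum of two numbers
changes by at most the larger of their changes, so \eqref{max} gives
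\[
\|P(F(x)-F(y))\|_w\le\kappa t=\kappa\,\|P(x-y)\|_w.
\]
Thus $F$ is a contraction of $\R^n$ in the norm $x\mapsto\|Px\|_w$. Banach's
fixed point theorem and Theorem~\ref{form} finish the proof.
\end{proof}

The next statement contains \cite[Theorem~4.2]{KDD}. It assumes neither (a)
nor (b).

\begin{thm}\label{main}
Let $\A=\M-\N$ be an $H$-compatible splitting of an $H_+$-matrix. Then $P$ is
nonsingular, LCP$(\sigma,\A)$ has a unique solution $\lambda^*$, and
Method~\ref{method} converges to $\lambda^*$ from every initial vector.
\end{thm}

\begin{proof}
Off the diagonal, compatibility says $|m_{ij}|+|n_{ij}|=|a_{ij}|$, so
$|C|\le|B|$. On the diagonal it gives $|m_{ii}|>|n_{ii}|$, which together with
$m_{ii}-n_{ii}=a_{ii}>0$ forces $m_{ii}>0$. Hence $p_{ii}>2$ and
\[
\cmp{P}=\cmp{\A}+|\N|+2I+D=2\cmp{\A}+R,\qquad R=|\N|+2I+|B|.
\]
Take any $v>0$ with $\cmp{\A}v>0$. Then $Rv<\cmp{P}v$. Since $|C|\le R$ and
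$|P-2\A|=|\N+2I+B|\le R$, condition \eqref{hyp} holds and
Theorem~\ref{contraction} applies.
\end{proof}

\begin{rem}
Method~\ref{method} is the recurrence displayed and analysed in \cite{KDD}. The
notation $\zeta_+^{(\eta)}$ might also suggest the variant
$\lambda^{(\eta+1)}=F(\lambda^{(\eta)})_+$. The theorem of \cite{KDD} holds for
this reading too.

Indeed, the matrix in (a) equals $2(I-|B|)$, so either of (a) and (b) provides
$v>0$ with $|B|v<\min\{v,Dv\}$. Put $w=\cmp{P}v$. The preceding proof gives
$|P-2\A|v<w$, and now also $|P-2I|v=w-2(v-|C|v)<w$. By Lemma~\ref{dominance}
and \eqref{max}, there is $\theta<1$ such that, for all $x$,
\[
\|F(x)_+-\lambda^*\|_v\le\|F(x)-\lambda^*\|_v
\le\|P(F(x)-F(\lambda^*))\|_w\le\theta\|x-\lambda^*\|_v.
\]
The first inequality uses $\lambda^*\ge0$. We make no claim about this variant
when both (a) and (b) fail.
\end{rem}

\section{Numerical examples}

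The hypotheses above can be checked by hand for the two test matrices of
\cite[Section~5]{KDD}. These are block tridiagonal, with $m\ge2$ block rows and
blocks of order $m$. The diagonal blocks are $\operatorname{tridiag}(-1,8,-1)$.
The blocks below and above the diagonal are $-I,-I$ for the first matrix and
$-1.5I,-0.5I$ for the second. For both matrices $D=8I$, $B\ge0$ and
$\one<B\one\le4\cdot\one$, so both are $H_+$-matrices. Condition (b) fails, and
so does (a), because $(I-B)\one<0$.

\begin{ex}
The NPGS splitting is $H$-compatible, so NPGS converges for both matrices by
Theorem~\ref{main}. The bound \eqref{T} cannot show this. Here $P=18I-L$ has a
nonnegative inverse and $T=I+2P^{-1}(B-I)$, so $T\one>\one$ and $\rho(T)>1$.
\end{ex}

\begin{ex}
For NPSOR with $\alpha>0$ we have $P=pI-L$, where $p=10+8/\alpha$, and
$P-2\A=(p-16)I+L+2U$. Take $v=\one$. The first inequality in \eqref{hyp} holds
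because $p>8$. The second holds if $|p-16|+8<p$, that is, if $p>12$. By
Theorem~\ref{contraction}, NPSOR converges for both matrices whenever
$0<\alpha<4$. This includes the value $\alpha=1.7$ used in \cite{KDD}.
\end{ex}

\section{Conclusion}

For every $H$-compatible splitting of an $H_+$-matrix, the iteration of Kumar,
Deepmala and Das is a contraction in the norm $x\mapsto\|Px\|_w$. This one
estimate gives existence, uniqueness and linear convergence, without the two
additional conditions of their theorem. It also proves convergence on their two
test problems, which satisfy neither condition.

\end{document}
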